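# The Price of Structural Adaptivity in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is structurally adaptive if its agents reorganize whom they follow when the leaders change, without being told of the change. This paper determines how fast this can be done on every strongly connected directed graph. We consider discrete-time networks of $n$ agents in which leaders hold a common scalar input and followers measure only the states of their neighbors. A specification assigns a response time $T(S)$ to each leader set $S$, to be met after an arbitrary past once measurements are exact. We introduce a graph quantity $\Gamma(T)$ and prove that every deterministic protocol meeting $T$ has worst-case noise gain at least $e^{\Gamma(T)-1}$, whatever its nonlinearity, memory or knowledge of the graph. Conversely, suppose that $T(S)$ is at least the largest distance from $S$ to an agent and does not increase when leaders are added. Then one protocol, using the graph and a common clock, meets $12T$ for all leader sets with noise gain at most $13n^3e^{\Gamma(T)}$. Hence, at noise gain $\gamma\ge169n^6$, the unavoidable slowdown relative to agents that are told the leader set is $\Theta(1+\kappa/\ln\gamma)$. The invariant $\kappa$ is computable in polynomial time. It is at most $2$ on undirected graphs and can equal $n-2$ on directed graphs. As an extension, we give a clock-driven neighbor selection rule that is optimal up to a squared logarithm on all connected undirected graphs and needs no knowledge of the graph.

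## 1. Introduction

Local interactions allow a few leaders to steer a large network, provided that every agent can be reached from them [1, 2]. The speed of this process depends strongly on which links are used. A shortest-path tree rooted at the leaders transmits their input as fast as the graph permits, whereas averaging over all links can be exponentially slower. This has motivated protocols that adjust the network structure to the task [3, 4, 5].

Pan, Shao, Mesbahi, Li and Xi [5] posed the problem of *structural adaptivity*: a directed network should alter its structure, in a distributed manner, as the number and location of its inputs vary. They showed that the rates of change of neighboring states reveal a subnetwork with a better convergence rate. Their selection is made for a given leader set, and their switching experiment uses the subnetwork of each leader set in turn. It remains open how agents can do this when nobody announces the switch. The difficulty is that a motionless neighbor may be a leader, or may be a follower that has not yet heard from the leaders. This paper therefore asks *which response times a single protocol can guarantee for all leader sets of a given network, while tolerating measurement errors.*

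Tradeoffs between speed and robustness are known for linear protocols. Young, Scardovi and Leonard [6] compared the two on several families of directed graphs. Closest to our lower bound, Herman, Martinec, Hurák and Šebek [7] showed, for a class of linear vehicle platoons, that a Fiedler eigenvalue bounded away from zero forces exponential growth of the $H_\infty$ norm. Such results leave open whether nonlinear, adaptive agents can escape the tradeoff.

Agents that exchange error-free messages can escape it by maintaining a self-stabilizing shortest-path tree [8]. In the data-driven setting of [5], however, agents only observe states. In distributed computing this is called passive communication, and it has been studied for binary opinions on complete graphs [9, 10].

*Contributions.* We answer the question for deterministic discrete-time protocols on strongly connected graphs, with leaders that hold the input. The answer is sharp up to a constant factor in time and a factor $O(n^3)$ in noise gain.

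First, we associate a cut quantity $\Gamma(T)$ with every specification $T$ of response times. Every protocol meeting $T$ has noise gain at least $e^{\Gamma(T)-1}$ (Theorem 1).

Secondly, we construct a protocol that meets $12T$ with noise gain at most $13n^3e^{\Gamma(T)}$ (Theorem 2). This holds for every specification that respects the distances in the graph and does not increase when leaders are added. The protocol uses the graph and a common clock, and its response times refer to exact measurements after the switch.

Finally, we determine the slowdown caused by not announcing the leader set, on every graph and for all noise gains $\gamma\ge169n^6$ (Theorem 3).

These results have several implications. The slowdown is bounded on undirected networks, but is of order $n/\ln n$ on some directed networks at polynomial noise gain. On every network of diameter $\Delta$, the response time to a single leader is at least $(\Delta-1)/(2+\ln\gamma)$, wherever that leader is placed (Theorem 4). Thus a central position, which matters for fixed linear protocols [11], is worth at most a logarithmic factor to a network that must remain robustly steerable from elsewhere.

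The paper proceeds as follows. The model is given in §2 and illustrated in §3. The lower bound is proved in §4 and the matching protocol is constructed in §5. Their consequences are derived in §6. Rules that only copy a selected neighbor are treated in §7, and §8 concludes.

## 2. Preliminaries

### 2.1. Notation

The positive integers are denoted by $\mathbb Z_+$, the all-ones vector by $\mathbf 1$, and the maximum norm by $\|\cdot\|$. The supremum of the empty set is $0$.

### 2.2. Graph Theory

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ *observes* the agents in its neighbor set $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$. A path from $j$ to $i$ is a sequence $j=i_0,\dots,i_r=i$ in which each agent observes the preceding one. Paths thus follow the flow of information.

The length of a shortest such path is $d(j,i)$. For paths contained in $A\subseteq\mathcal V$, it is $d_A(j,i)$, which may be infinite. The distance from a set is the least distance from one of its members. The diameter is $\Delta=\max_{i,j}d(j,i)$, and the *depth* of a nonempty set $S$ is
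$$D(S)=\max_{i\in\mathcal V}d(S,i).$$

An *exit* of $A$ is an agent of $A$ observed by some agent outside $A$. The set of exits is $\partial A$. For $v\in A$ and $m\in\mathbb Z_+$, define the upstream ball
$$B_A(v,m)=\{w\in A: d_A(w,v)<m\}.$$

A graph is *$K$-reciprocal*, for $K\in\mathbb Z_+$, if $d(i,j)\le K$ whenever $j\in\mathcal N_i$. Undirected graphs are $1$-reciprocal.

### 2.3. Leader-follower Networks

At time $t=0,1,\dots$, agent $i$ has a state $x_i(t)\in\mathbb R$ and obtains the measurements
$$y_{ij}(t)=x_j(t)+\xi_{ij}(t),\qquad j\in\mathcal N_i.$$
An *environment* specifies initial states in $[0,1]$, the noise $\xi(t)$, nonempty leader sets $S(t)$, and inputs $u(t)\in[0,1]$. Leaders are stubborn agents: $x_i(t)=u(t)$ for $i\in S(t)$.

A *protocol* gives the state of each follower $i$ at time $t\ge1$ as a function $f_{i,t}$ of its own earlier states, earlier leader status and earlier measurements. These functions are arbitrary. They may be discontinuous, may depend on the whole graph, and need not return an average of the measurements.

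An environment *settles on $(S,u)$ at time $s$* if $S(t)=S$, $u(t)=u$ and $\xi(t)=0$ for all $t\ge s$. Nothing is assumed about earlier times.

**Definition 1 (Response time).** A protocol has response time $\tau\in\mathbb Z_+$ at $S$ if, in every environment that settles on some $(S,u)$ at some time $s$,
$$\|x(t)-u\mathbf 1\|\le e^{-q}\qquad\text{for all }q\in\mathbb Z_+\text{ and }t\ge s+q\tau.\tag{1}$$

**Definition 2 (Noise gain).** A protocol has noise gain $\gamma\in[1,\infty)$ if, whenever the leader set is eventually constant and the input is eventually equal to a constant $u$,
$$\limsup_{t\to\infty}\|x(t)-u\mathbf 1\|\le\gamma\,\limsup_{t\to\infty}\|\xi(t)\|.\tag{2}$$

Both $\tau$ and $\gamma$ are guarantees and need not be the least possible values.

Every response time at $S$ satisfies
$$\tau\ge D(S).\tag{3}$$
To see this, take two environments that agree before time $s$ and then settle on $(S,0)$ and $(S,1)$. An agent at distance $D(S)$ from $S$ has the same states in both through time $s+D(S)-1$, and no state is within $e^{-1}$ of both inputs. Agents that were told $S$ would attain (3) by copying their parents in a shortest-path forest.

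**Definition 3 (Profile).** A *profile* $T$ assigns a positive integer to each nonempty proper subset of $\mathcal V$. A protocol *meets* $T$ if it has response time $T(S)$ at every such set $S$. A profile is *admissible* if $T(S)\ge D(S)$ for all $S$, and $T(S)\ge T(S')$ whenever $S\subseteq S'$.

For instance, $\rho D$ is admissible for every $\rho\in\mathbb Z_+$.

## 3. A Motivational Example

For $n\ge3$, let $\mathcal H_n$ be the network in which each agent $i\ge2$ observes $i-1$, and each agent $i<n$ also observes the *hub* $n$. The hub has depth $1$.

Suppose that agent $1$ copies the hub, the hub copies agent $n-1$, and the other agents use
$$x_i(t+1)=\alpha\,y_{in}(t)+(1-\alpha)\,y_{i,i-1}(t),\qquad 0<\alpha<1.$$
When the hub leads and there is no noise, the error contracts by the factor $1-\alpha$ at each step. Now let agent $1$ lead with input $0$. The configuration
$$x_n=1,\qquad x_i=1-(1-\alpha)^{i-1}\quad(i<n)$$
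is an equilibrium if the hub's sensor has the bias $(1-\alpha)^{n-2}$. An exponentially small error thus lets the hub act as a leader forever.

One might hope to remove this defect by letting agents learn their weights, detect trends or probe their neighbors. We shall show that no such mechanism removes it, and identify the networks in which it occurs. The following assumption is in force throughout.

**Assumption 1.** The graph $\mathcal G$ is fixed and strongly connected.

## 4. Limits of Structural Adaptivity

The lower bound rests on two observations. If a network forgets its past quickly, a distant agent can have only a small influence. A small influence can then be erased by noise. The first observation is analogous to the passage from temporal to spatial mixing in spin systems [12]. Indistinguishability arguments for passive communication appear in [10].

**Lemma 1 (Cut lemma).** *Consider a protocol with noise gain $\gamma$. Let $h\in A\subsetneq\mathcal V$ and $q\in\mathbb Z_+$. Suppose that for each $v\in\partial A$ the protocol has response time $\tau_v$ at some set $S_v\supseteq\mathcal V\setminus A$, where*
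$$q\tau_v<d_A\big(\{h\}\cup(S_v\cap A),\,v\big).$$
*Then $\gamma\ge e^q$.*

*Proof.* Write $P=\mathcal V\setminus A$. Let $E^\circ$ be the noise-free environment in which $h$ is always the only leader, the input is $1$, and all agents start at $1$. By (2), its trajectory satisfies $x^\circ(t)\to\mathbf 1$.

Let $E$ be the environment in which $h$ is always the only leader, the input is $0$, and all followers start at $1$. Choose its noise, recursively in $t$, so that
$$y_{ij}(t)=\begin{cases}1,& i\in A,\ j\in P,\\ x_j^\circ(t),& i\in P,\ j\in A,\\ x_j(t),&\text{otherwise,}\end{cases}$$
where $x$ is the trajectory in $E$. By induction on $t$, the agents of $P$ have the same states and measurements in $E$ as in $E^\circ$. They therefore converge to $1$. Hence the left side of (2) is at least $1$ in $E$, and the noise in the first case above tends to zero.

The only other nonzero noise terms are $x_v^\circ(t)-x_v(t)$ with $v\in\partial A$. It suffices to prove
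$$\limsup_{t\to\infty}|x_v(t)-1|\le e^{-q}\qquad(v\in\partial A),\tag{4}$$
because (2) then gives $1\le\gamma e^{-q}$.

Fix $v\in\partial A$ and $s\ge1$, and put $Y=\{h\}\cup(S_v\cap A)$. Let $E'$ agree with $E$ before time $s$ and settle on $(S_v,1)$ at time $s$. We claim that, for every $l\ge0$, an agent $w\in A$ with $d_A(Y,w)>l$ has the same states in $E$ and $E'$ through time $s+l$.

Such an agent is always a follower in both environments. For $l=0$ the claim holds because the environments agree before $s$. For $l\ge1$, each neighbor $j\in A$ of $w$ has $d_A(Y,j)>l-1$ and is measured exactly. Each neighbor in $P$ is read as $1$ in both environments, since from time $s$ it is a leader in $E'$. By induction, $w$ has the same measurements through time $s+l-1$, which proves the claim.

Apply the claim with $w=v$ and $l=q\tau_v$, and apply (1) to $E'$. This yields $|x_v(s+q\tau_v)-1|\le e^{-q}$. Since $s$ is arbitrary, (4) follows. ∎

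In Lemma 1, different exits may use different leader sets. Choosing these sets as complements of upstream balls leads to the central quantity of this paper.

**Definition 4 (Cut exponent).** For a profile $T$ and $h,v\in A\subsetneq\mathcal V$, define the cost
$$c(A,h,v)=\sup\left\{\frac{m}{T(\mathcal V\setminus B_A(v,m))}:\ m\in\mathbb Z_+,\ m\le d_A(h,v)\right\}.$$
The *cut exponent* of $T$ is
$$\Gamma(T)=\max_{h\in A\subsetneq\mathcal V}\ \min_{v\in\partial A}c(A,h,v),\tag{5}$$
where the maximum is over both $h$ and $A$.

A shortest path from $h$ to $\mathcal V\setminus A$ contains an exit $v$ with $d_A(h,v)\le n-2$. Hence $0\le\Gamma(T)\le n-2$.

**Theorem 1 (Lower bound).** *If a protocol meets a profile $T$ and has noise gain $\gamma$, then*
$$\gamma\ge e^{\Gamma(T)-1}.$$

*Proof.* We may assume that $\Gamma(T)>1$. Let $(A,h)$ attain the maximum in (5), and put $q=\lceil\Gamma(T)\rceil-1$. Every exit $v$ has cost greater than $q$. Thus there is an $m\le d_A(h,v)$ such that $S_v=\mathcal V\setminus B_A(v,m)$ satisfies $qT(S_v)<m$.

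This set contains $\mathcal V\setminus A$. Every member $w$ of $\{h\}\cup(S_v\cap A)$ has $d_A(w,v)\ge m$. Lemma 1 now gives $\gamma\ge e^q\ge e^{\Gamma(T)-1}$. ∎

**Remark 1.** For admissible $T$, the exponent can be computed in polynomial time from evaluations of $T$. Fix $h$ and start with $A=\{h\}$. Repeatedly choose an exit of least cost and add to $A$ an outside agent that observes it. The largest cost encountered equals $\max_{A\ni h}\min_{v\in\partial A}c(A,h,v)$.

Indeed, each cost encountered is one of these minima. Conversely, given a proper subset $A^*\ni h$, consider the first step that adds an agent outside $A^*$. At this step $A\subseteq A^*$, and the chosen $v$ is an exit of $A^*$. Enlarging $A$ enlarges the balls and shortens the distances, so $c(A^*,h,v)\le c(A,h,v)$.

## 5. A Protocol Attaining the Limit

Fix an admissible profile $T$ and write $\Gamma=\Gamma(T)$. Each agent will make two neighbor selections. The *fast* selection follows the nearest agent that appears to be a leader, and noise can mislead it. The *slow* selection periodically carries the value of each agent through the network, in an order that noise cannot alter. Both use the distance counters of self-stabilizing shortest-path trees [8]. The task is to order and attenuate the slow selection so that it violates none of the prescribed response times.

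### 5.1. Distributed Implementation

*Orders.* For each $h\in\mathcal V$, order the agents as $w_1=h,w_2,\dots,w_n$ in the following way, writing $A_j=\{w_1,\dots,w_j\}$. For $j=2,\dots,n$, use (5) to choose $v_j\in\partial A_{j-1}$ with
$$c(A_{j-1},h,v_j)\le\Gamma,\tag{6}$$
and let $w_j\notin A_{j-1}$ observe $v_j$. Put $A_{n+1}=\mathcal V$.

*Schedule.* Frame $k\ge0$ consists of the times $4k,\dots,4k+3$. A *stage* consists of $n$ frames, and a *sweep* consists of $n+1$ stages. Successive sweeps have the *roots* $1,2,\dots,n,1,2,\dots$. In stage $j$ of a sweep with root $h$, the agents of the corresponding set $A_j$ are *active*.

*Labels.* A label consists of a value in $[0,1]$ and a counter in $\{0,\dots,n\}$. In each frame, agent $i$ holds a fast label $(b_i,p_i)$ and a slow label $(z_i,r_i)$. Put
$$\theta=e^{-\Gamma-1},\qquad\varepsilon_k=e^{-k}/n.$$
The four states of a follower in frame $k$ are
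$$b_i,\qquad b_i+\theta(z_i-b_i),\qquad b_i+\varepsilon_kp_i,\qquad b_i+\varepsilon_kr_i.\tag{7}$$
From its four measurements $y^0,\dots,y^3$ of a neighbor, an agent decodes the labels
$$\Big(y^0,\ \frac{y^2-y^0}{\varepsilon_k}\Big),\qquad\Big(y^0+\frac{y^1-y^0}{\theta},\ \frac{y^3-y^0}{\varepsilon_k}\Big).$$
It projects values onto $[0,1]$ and rounds counters to a nearest element of $\{0,\dots,n\}$. As in [5], the selection is therefore driven by increments of neighboring states.

An agent that leads with input $u$ throughout a frame displays (7) with both labels equal to $(u,0)$. In the analysis, we assign it these labels.

To *update from* a collection of neighbors' labels means the following. Among these labels, as decoded in the previous frame, select one with the least counter, say $(a,c)$, breaking ties by index. Then adopt $(a,\min\{c+1,n\})$.

**Algorithm 1 (Labels of agent $i$ in frame $k$).**

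1. Update the fast label from the fast labels of all neighbors. In the first frame of a sweep, update it from their slow labels instead. In frame $0$, set it to $(x_i(0),n)$.
2. In stages $1,\dots,n$, set the slow label as follows.
   - The root takes $(b_i,0)$.
   - Any other active agent updates from the slow labels of its neighbors that were active in the previous frame.
   - An inactive agent takes $(b_i,n)$.
3. In stage $n+1$, update the slow label from the slow labels of all neighbors.

Step 2 is well defined because $v_j$ becomes active at least one stage before $w_j$. Leaders also perform these computations, although their states are overridden by the input.

### 5.2. Convergence Rate Analysis

**Lemma 2.** *Algorithm 1 meets the profile $12T$.*

*Proof.* Let the environment settle on $(S,u)$ at time $s$. Put
$$\tau=T(S),\qquad D=D(S),\qquad k_0=\lfloor s/4\rfloor+1,\qquad k_1=k_0+D.$$
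Labels in frames $k\ge k_0$ are decoded exactly. A label with counter $c\in\{1,\dots,n-1\}$ can only arise by an update from a label with counter $c-1$. Tracing updates backwards gives the following property.

> $(*)$ If a label in frame $k$ has counter $c<n$ and $k-c\ge k_0$, then it inherits its value from a label with counter $0$ in frame $k-c$.

The only labels with counter $0$ are those of leaders and the root's slow label in stages $1,\dots,n$.

*Step 1: all fast values equal $u$ in every frame $k\ge k_1$.*

Consider the frames $k-D,\dots,k$. In those belonging to the same sweep as $k$, call the fast labels *principal*. In any earlier ones, call the slow labels principal. Since $D<n$, these earlier frames lie in stage $n+1$ of the preceding sweep.

In the frames after $k-D$, every follower updates its principal label from the principal labels of all its neighbors. Only leaders have principal counter $0$. Induction along a shortest path from $S$ shows that $p_i\le d(S,i)\le D$ in frame $k$. The trace in $(*)$ passes through principal labels only, so it ends at a leader. Hence $b_i=u$.

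In particular, every label with counter $0$ has value $u$ from frame $k_1$ on.

*Step 2: all slow values equal $u$ in every frame $k\ge k_1+(\Gamma+1)\tau$.*

By Step 1, this holds for leaders, for inactive agents, and for the root in stages $1,\dots,n$. For any other agent, by $(*)$, it suffices to bound its slow counter by $\min\{n-1,(\Gamma+1)\tau\}$.

Suppose first that $k$ lies in stage $n+1$. All agents were active in the preceding $n$ frames. Induction along a shortest path from $S$ bounds every slow counter by $D\le\min\{n-1,\tau\}$.

Otherwise, the agent is $w_j$ for some $j\ge2$, and $k$ lies in one of the stages $j,\dots,n$. Let $h$ be the root, and put
$$A=A_{j-1},\qquad m=d_A\big(\{h\}\cup(S\cap A),\,v_j\big).$$
Every agent of $A$ is reachable from $h$ within $A$, so $m\le n-2$. If $m\ge1$, then $m\le d_A(h,v_j)$ and $S\subseteq\mathcal V\setminus B_A(v_j,m)$. By (6) and admissibility,
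$$m\le\Gamma\,T(\mathcal V\setminus B_A(v_j,m))\le\Gamma\tau.$$
Thus $m+1\le\min\{n-1,(\Gamma+1)\tau\}$, and this also holds when $m=0$.

The agents of $A$ were active in the $n$ frames preceding $k$. In frame $k-m-1\ge k_1$, the members of $\{h\}\cup(S\cap A)$ had slow counter $0$. Follow a path of length $m$ in $A$ from this set to $v_j$, and then the edge to $w_j$. The slow counter of $w_j$ in frame $k$ is at most $m+1$, as required.

*Step 3: the states.*

Let $q\in\mathbb Z_+$, $t\ge s+12q\tau$ and $k=\lfloor t/4\rfloor$. Since $2q\tau\ge D+1$,
$$k\ge k_0-1+3q\tau\ge k_1+q\tau.$$
By Step 1 and (7),
$$|x_i(t)-u|\le\max\{e^{-k},\ \theta|z_i-u|\}.$$
The first term is at most $e^{-q}$. If $q\ge\Gamma+1$, the second vanishes by Step 2. If $q<\Gamma+1$, it is at most $\theta<e^{-q}$. This proves (1). ∎

### 5.3. Robustness Analysis

**Lemma 3.** *Algorithm 1 has noise gain $13n^3e^\Gamma$.*

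*Proof.* Let the leader set and input be eventually constant, and let $\eta>\limsup_t\|\xi(t)\|$ be finite. Consider only frames late enough that the leader set and the input $u$ are fixed and $\|\xi(t)\|\le\eta$. Each decoded value then differs from the true one by at most $\delta=2\eta/\theta$. We make no assumption about the decoded counters.

Let $L=n(n+1)$ be the number of frames in a sweep, and consider a sweep whose root is a leader. In stage $1$, the root is the only active agent and its slow value is $u$. In each later frame of the sweep, an active follower copies a decoded slow value from an agent active in the previous frame. Whichever such agent it selects, the largest error of an active slow value grows by at most $\delta$ per frame. In the last frame, all slow values are therefore within $(L-1)\delta$ of $u$.

In the next frame, followers take their fast values from these slow values, and each slow value equals the fast value of the same agent. All values are now within $L\delta$ of $u$. Afterwards, their largest error grows by at most $\delta$ per frame, and the bound $L\delta$ is restored every $nL$ frames. By (7), all states in frame $k$ are within $(n+1)L\delta+e^{-k}$ of $u$. Finally, for $n\ge2$,
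$$(n+1)L\delta=2n(n+1)^2e^{\Gamma+1}\eta\le13n^3e^\Gamma\eta.\qquad∎$$

Lemmas 2 and 3 prove the converse to Theorem 1.

**Theorem 2 (Achievability).** *For every admissible profile $T$, there is a protocol that meets $12T$ and has noise gain $13n^3e^{\Gamma(T)}$. It uses the graph, the profile and a common clock, and followers are never told the leader set or its switching times.*

**Remark 2.** The tradeoff does not depend on arbitrarily small signals. Suppose that a residual error $\varepsilon>0$ is added to the right sides of (1) and (2). Then Algorithm 1 may use the constant $\varepsilon_k=\varepsilon/n$, with the same proofs. In the proof of Lemma 1, the limiting error becomes at least $1-\varepsilon$ and the limiting noise at most $e^{-q}+2\varepsilon$. Hence $1-2\varepsilon\le\gamma(e^{-q}+2\varepsilon)$. For $\varepsilon\le1/(8\gamma)$, Theorem 1 therefore loses only a factor of $2$.

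## 6. The Price of Adaptivity

### 6.1. Arbitrary Leader Sets

Agents that are told the leader set can achieve the profile $D$. We compare adaptive protocols with this benchmark.

**Definition 5 (Price of adaptivity).** Let $\rho^*(\mathcal G,\gamma)$ be the least $\rho\in\mathbb Z_+$ such that some protocol with noise gain $\gamma$ meets $\rho D$. Put $\kappa(\mathcal G)=\Gamma(D)$.

By Remark 1, $\kappa(\mathcal G)$ is computable in polynomial time.

**Lemma 4.** *If $\mathcal G$ is $K$-reciprocal, then $\kappa(\mathcal G)\le K+1$. On the other hand, $\kappa(\mathcal H_n)=n-2$.*

*Proof.* Given $h\in A\subsetneq\mathcal V$, take a shortest path from $h$ to $\mathcal V\setminus A$, of length $r+1$. Its penultimate agent $v$ is an exit with $d_A(h,v)=r$. Every agent $y$ with $d(h,y)\le r$ belongs to $A$.

For $1\le m\le r$, put $a=\lfloor(m-1)/(K+1)\rfloor$, and let $w$ lie $Ka$ steps before $v$ on this path. If $d(y,w)\le a$, then $d(w,y)\le Ka$. Hence $d(h,y)\le r$ and $y\in A$. The same applies to every agent on a shortest path from $y$ to $w$, so
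$$d_A(y,v)\le a+Ka<m.$$
Thus $B_A(v,m)$ contains every such $y$, and
$$D(\mathcal V\setminus B_A(v,m))\ge a+1\ge\frac m{K+1}.$$
This proves $c(A,h,v)\le K+1$.

In $\mathcal H_n$, take $A=\{1,\dots,n-1\}$ and $h=1$. The only exit is $v=n-1$, and $d_A(h,v)=n-2$. The complement of $B_A(v,n-2)$ contains the hub and has depth $1$. Hence $\kappa(\mathcal H_n)\ge n-2$, which is the largest possible value. ∎

**Theorem 3 (Price of adaptivity).** *For every strongly connected graph and every $\gamma\ge169n^6$,*
$$\max\Big\{1,\ \frac{\kappa(\mathcal G)}{1+\ln\gamma}\Big\}\le\rho^*(\mathcal G,\gamma)\le12+\frac{24\,\kappa(\mathcal G)}{\ln\gamma}.$$
*In this range of $\gamma$, the price is bounded by an absolute constant on undirected graphs. Its maximum over strongly connected graphs with $n$ agents is $\Theta(1+n/\ln\gamma)$.*

*Proof.* By (5), $\Gamma(\rho D)=\kappa/\rho$, so the lower bound follows from Theorem 1. For the upper bound, put $\rho=1+\lfloor2\kappa/\ln\gamma\rfloor$. Theorem 2 gives a protocol that meets $12\rho D$ with noise gain
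$$13n^3e^{\kappa/\rho}\le13n^3\sqrt\gamma\le\gamma.$$
The remaining assertions follow from Lemma 4 and $\kappa\le n-2$. ∎

### 6.2. A Single Leader

The next result requires a fast response to only one leader. It shows that the distances *to* this leader matter, as well as the distances from it.

**Theorem 4 (Round-trip bound).** *If a protocol has noise gain $\gamma$ and response time $\tau$ at a singleton $\{\ell\}$, then*
$$\tau\ge\frac{\max_h d(h,\ell)-1}{1+\ln\gamma}\qquad\text{and}\qquad\tau\ge\frac{\Delta-1}{2+\ln\gamma}.\tag{8}$$

*Proof.* Let $h$ maximize $R=d(h,\ell)$. Take $A=\mathcal V\setminus\{\ell\}$, and $S_v=\{\ell\}$ for every exit $v$. Each exit has $d_A(h,v)\ge R-1$. For $q=\lfloor\ln\gamma\rfloor+1$ the conclusion of Lemma 1 is false, so $q\tau\ge R-1$. This gives the first inequality. The second follows from $\Delta\le R+D(\{\ell\})$ and (3). ∎

**Remark 3.** Theorem 4 does not require stubborn leaders. Suppose that a leader measures its input and chooses its state by an arbitrary rule, which includes the discrete-time leaders of [5]. Suppose also that leaders may have had different inputs before the environment settles. Then (8) still holds.

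Indeed, assume that $q\tau<R-1$, and start all agents at $1$ in the environments below. Let $E^*$ be the noise-free environment in which $h$ leads with input $0$ and $\ell$ leads with input $1$. Withdrawing the input of $h$ at time $s$ does not affect $\ell$ or its neighbors through time $s+q\tau$. By (1), these agents are within $e^{-q}$ of $1$ at all late times in $E^*$.

Now let $h$ lead alone with input $0$. Let $\ell$ read its neighbors as in the environment $E^\circ$ of Lemma 1, and let the other agents read $\ell$ as in $E^*$. Then $\ell$ behaves as in $E^\circ$ and tends to $1$, while all other agents behave as in $E^*$. The limiting noise is at most $e^{-q}$, so $\gamma\ge e^q$. The rest of the proof, including (3), is unchanged.

**Remark 4.** On directed graphs, knowledge of the graph cannot in general be dispensed with. Let $\mathcal H_n'$ be obtained from $\mathcal H_n$ by letting the hub observe everyone. Its diameter is $2$. Suppose that each agent's rule depends only on $n$, its index and its neighbor set.

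The response time at $\{n\}$ is then the same on both graphs. The other agents use the same rules, and their past readings of the hub on one graph can be reproduced by noise on the other. By (8), noise gain $\gamma$ on $\mathcal H_n$ forces response time at least $(n-2)/(1+\ln\gamma)$ on $\mathcal H_n'$. In contrast, Theorem 5 below gives response time $6$ on $\mathcal H_n'$ when its diameter is known.

## 7. An Extension to Pure Neighbor Selection

Algorithm 1 stores labels and is tailored to the graph. We now consider rules in which a follower only keeps its state or copies one neighbor. Given a common schedule of signs $\sigma(t)$, let
$$x_i(t+1)=\begin{cases}\max\{x_i(t),\ \max_{j\in\mathcal N_i}y_{ij}(t)\},&\sigma(t)=+,\\ \min\{x_i(t),\ \min_{j\in\mathcal N_i}y_{ij}(t)\},&\sigma(t)=-.\end{cases}\tag{9}$$
Alternating two phases of known length is an idea from bit dissemination [9, 10]. We shall superimpose phases of many lengths, so that the size of the network need not be known.

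On a $K$-reciprocal graph, the *$+$ surplus* of an interval of steps is its number of $+$ signs minus $K$ times its number of $-$ signs. The *$-$ surplus* is defined symmetrically.

**Lemma 5.** *Let $\mathcal G$ be $K$-reciprocal. Suppose that $S(t)=S$, $u(t)=u$ and $\|\xi(t)\|\le\eta$ for $t_0\le t\le t_1$. Suppose also that, for each sign, the steps $t_0,\dots,t_1-1$ contain an interval with surplus at least $D(S)$ for that sign. Then under (9),*
$$\|x(t_1)-u\mathbf 1\|\le(t_1-t_0)\eta.$$

*Proof.* Call $i$ *low* at time $t$ if $x_i(t)<u-(t-t_0)\eta$. Let $R(t)$ be the least distance from $S$ to a low agent, with $R(t)=\infty$ if there is none. Leaders are never low, so $R(t)\ge1$.

If $i$ is low after a $+$ step, all its neighbors were low before that step, including one closer to $S$. Hence $R(t+1)\ge R(t)+1$. If $i$ is low after a $-$ step, then $i$ or a neighbor $j$ was low before it. Since $d(S,j)\le d(S,i)+K$, we have $R(t+1)\ge R(t)-K$.

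After an interval with $+$ surplus at least $D(S)$, it follows that $R>D(S)$. Thus $R=\infty$, and this persists through time $t_1$. The upper bound on the states is symmetric. ∎

For $j\ge0$, put
$$a_j=(16K)^j,\qquad Q_j=16K(j+1)^2a_j.$$
Level $j$ *proposes* $+$ at step $t$ if $t\bmod Q_j\in[0,a_j)$, and proposes $-$ if $t\bmod Q_j\in[a_j,2a_j)$. The *multiscale schedule* takes the proposal of the lowest level that makes one. Such a level exists, since $t<a_j$ for large $j$.

**Theorem 5 (Pure neighbor selection).** *Suppose that $S(t)=S\ne\mathcal V$, $u(t)=u$ and $\|\xi(t)\|\le\eta$ for all $t\ge s$. Then, whatever the past, rule (9) gives*
$$\|x(t)-u\mathbf 1\|\le F\eta\qquad\text{for all }t\ge s+F$$
*in each of the following cases.*

1. *The signs alternate in blocks of $\Delta$ steps, and $F=3\Delta$.*
2. *The graph is $K$-reciprocal, the schedule is the multiscale schedule, and $F=O\big(K^2D(S)\log^2(2D(S))\big)$, with an absolute implied constant.*

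*Proof.* We apply Lemma 5 with $t_0=t-F$ and $t_1=t$. In the first case, the graph is $\Delta$-reciprocal, and any $3\Delta$ consecutive steps contain a complete block of each sign. Each block has surplus $\Delta\ge D(S)$.

In the second case, consider a block of $a_k$ steps in which level $k$ proposes one sign. The number of these steps at which a lower level makes a proposal is at most
$$\sum_{j<k}2a_j\Big(\frac{a_k}{Q_j}+1\Big)\le a_k\Big(\frac{\pi^2}{48K}+\frac2{16K-1}\Big)<\frac{3a_k}{8K}.$$
The surplus of the block for that sign is therefore at least
$$a_k-(K+1)\frac{3a_k}{8K}\ge\frac{a_k}4.$$
Choose the least $k$ with $a_k\ge4D(S)$. Then $a_k<64KD(S)$ and $k+1=O(\log(2D(S)))$. Any $F=Q_k+2a_k$ consecutive steps contain a complete level-$k$ block of each sign, and this $F$ has the stated order. ∎

**Remark 5.** The first schedule has response time $3\Delta$ and noise gain $3\Delta$. By Theorem 4, it is optimal up to a factor $O(\log n)$ for every position of a single leader, among all protocols with polynomial noise gain.

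With $K=1$, the second schedule is a single rule for all connected undirected graphs and all leader sets. It is within $O(\log^2(2D(S)))$ of the bound (3). For comparison, accelerated leader-following takes time linear in $n$ when $n$ is known up to a constant factor [13]. The parameter-free midpoint rule needs order $\Delta^2$ update rounds for leaderless consensus in the worst case [14]. Unlike (9), these rules use no common schedule of phases.

## 8. Concluding Remarks

This paper characterized structural adaptivity for deterministic discrete-time networks with stubborn leaders. On every strongly connected graph, the cut exponent determines the noise gain required by an admissible profile of response times, up to a factor of $12$ in time and $O(n^3)$ in gain. At a sufficiently large polynomial noise gain, undirected networks can respond to unannounced leader changes within a constant factor of their depth. Some directed networks must lose a factor of order $n/\ln n$, whatever their agents compute.

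The response times in Theorem 2 assume exact measurements after the switch. Under persistent noise, its error bound was proved only after $O(n^3)$ steps, whereas Theorem 5 gives its stated times in the presence of noise. Characterizing the profiles achievable in this stronger sense remains open. Other open directions are protocols without a common clock and graphs that vary in time.
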